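\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ccal}{\mathscr C}
\newcommand{\Cl}{\mathfrak C}
\newcommand{\E}{\mathbf E}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Smoothed Analysis with Singular Distributions:\\ Dimension versus Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which distributions on real projective $n$-space, $n\ge2$, admit smoothed analysis bounds for all conic condition numbers at once. For every $1<p\le n$ we construct a distribution on a set of dimension $n/p$, inside any given ball of radius $\sigma$, with the following property. Every conic condition number whose ill-posed inputs lie in a hypersurface of degree $d$ exceeds $t$ with probability at most $30\,nd^p/(\sigma t)$. No bound of order $d^p/t$ can hold for all $d$ on a set of smaller dimension. We also describe the endpoint $p=1$. The expected logarithms are all at most $\ln d+O(1)$ if and only if the distribution has finite entropy. The tails are all $O((d/t)^\gamma)$ for some $\gamma>0$ if and only if it is uniformly absolutely continuous in the sense of Hauser and M\"uller.
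\end{abstract}

\noindent{\bf AMS subject classifications.} Primary 65Y20; secondary 28A80, 32U05, 60D05.

\noindent{\bf Key words.} Condition numbers, smoothed analysis, singular measures, tubular neighbourhoods.

\section{Introduction}

Many condition numbers $\Ccal$ are the reciprocal of the relative distance from the input to a cone $\Sigma\subset\R^{n+1}$ of ill-posed inputs. Such condition numbers are called {\em conic}. Demmel~\cite{Demmel} estimated their distribution on random data using only $n$ and the degree $d$ of a hypersurface containing $\Sigma$. In the smoothed analysis of Spielman and Teng~\cite{ST}, the input is instead a small random perturbation of an arbitrary point. For a perturbation that is uniform in a ball of radius $\sigma$, B\"urgisser, Cucker and Lotz~\cite{BCL} obtained
\begin{equation}\label{eq:intro}
 \Prob\{\Ccal\ge t\}\le\frac{13\,nd}{\sigma t},
 \qquad\text{which gives}\qquad
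 \E[\ln\Ccal]\le\ln d+\ln\frac{13en}{\sigma}.
\end{equation}

Cucker, Hauser and Lotz~\cite{CHL} showed that bounds of this kind persist for {\em adversarial} distributions, whose density is radial and has a pole at the centre. Their tool is a boosting principle of Hauser and M\"uller~\cite{HM}, which applies to distributions with a positive {\em smoothness parameter} $\alpha$. The same method was used for linear programming in~\cite{BA}. Later work has treated Gaussian perturbations~\cite{CK}, ill-posed sets of higher codimension~\cite{Lotz,BL} and Pfaffian sets~\cite{LL}. In all of these results the perturbation has a density.

This note determines how far the class of distributions in~\cite{CHL} can be enlarged. We assume $n\ge2$ and ask for bounds that hold for all $\Sigma$ and all $d$, with constants depending only on the distribution. If the dependence on $d$ in \eqref{eq:intro} is to be kept, there is little room. A bound $\E[\ln\Ccal]\le\ln d+O(1)$ holds exactly when there is a density of finite entropy (Theorem~\ref{thm:entropy}). A tail bound $O((d/t)^\gamma)$ with some $\gamma>0$ holds exactly when $\alpha>0$. The optimal exponent satisfies $\alpha\le\gamma\le\min\{1,n\alpha\}$, and every such pair occurs (Theorem~\ref{thm:converse}).

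Our main result is that any increase in the exponent of $d$ makes densities unnecessary. For each $1<p\le n$ there is a distribution on a compact subset of the ball, of dimension $n/p$, such that
\begin{equation}\label{eq:intro2}
 \Prob\{\Ccal\ge t\}\le\frac{30\,nd^{\,p}}{\sigma t}
\end{equation}
for all $\Sigma$, $d$ and $t$ (Theorem~\ref{thm:main}). Thus a singular distribution can have the same dependence on $n$, $\sigma$ and $t$ as in \eqref{eq:intro}. The dimension $n/p$ is the least possible (Theorem~\ref{thm:dim}). The construction is probabilistic, and we make no claim about the cost of sampling.

The closest earlier work is that of Shmerkin and Suomala on sets that are not tube null. They constructed random measures of dimension one in the plane that give mass $O(\e)$ to the $\e$-neighbourhood of every algebraic curve of a fixed degree~\cite{SS1}, and they treated affine subspaces in all dimensions~\cite{SS2}. Their constants depend on the degree in an unspecified way, and they observe that this dependence cannot be removed. Theorem~\ref{thm:main} covers hypersurfaces in every dimension and gives the optimal power of the degree.

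At scales that are very small in terms of $d$, we follow their strategy of showing that a random refinement hardly changes the measure of any tube. The exponent $p$ is decided at coarser scales, where a hypersurface can pass many times through the same piece of the support. There we prove that the points at which a hypersurface has many nearby sheets lie close to a hypersurface of much smaller degree (Lemma~\ref{le:bombieri}). This is a finite-scale form of a theorem of Bombieri~\cite{Bombieri}, and we derive it by Demailly's approximation method~\cite{Dem92}.

\section{Preliminaries}\label{se:prelim}

Throughout, $n\ge2$, and $c,C$ are positive constants that depend only on $n$ and may change from line to line. A distribution is a Borel probability measure. On real projective space $\PP^n$ we use the metric $d_\PP$, the sine of the angle, and write $B_\PP(a,\sigma)$ for open balls. Let $\nu$ be the invariant probability measure on $\PP^n$. For $0<\sigma\le1$,
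\begin{equation}\label{eq:In}
 \nu(B_\PP(a,\sigma))=\frac{I_n(\sigma)}{I_n(1)},\qquad
 I_n(\sigma):=\int_0^\sigma\frac{r^{n-1}\,dr}{\sqrt{1-r^2}},\qquad
 \frac{\sigma^n}{n}\le I_n(\sigma)\le\sigma^n .
\end{equation}
The last inequality follows from $I_n(\sigma)\le\sigma^nI_n(1)$ and $I_n(1)\le I_2(1)=1$. The uniform distribution on $B_\PP(a,\sigma)$ is denoted by $\nu_{a,\sigma}$.

For $d\ge1$, let $\Cl_d$ be the set of conic condition numbers $\Ccal(x)=1/d_\PP(x,\Sigma)$ for which $\Sigma\subset\PP^n$ is nonempty and lies in the zero set of a nonzero real form of degree at most $d$.

\subsection{Uniform and adversarial smoothed analysis}

We use the result of~\cite{BCL} in the form given in \cite[Theorem~2.1]{CHL}. The restriction $t\ge(2d+1)n/\sigma$ made there can be dropped, as the bound exceeds $1$ for smaller $t$.

\begin{theorem}\label{thm:BCL}
For all $a\in\PP^n$, $\sigma\in(0,1]$, $\Ccal\in\Cl_d$ and $t>0$,
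\[
 \nu_{a,\sigma}\{\Ccal\ge t\}\le\frac{13\,nd}{\sigma t},\qquad
 \E_{\nu_{a,\sigma}}[\ln\Ccal]\le2\ln n+2\ln d+2\ln\frac1\sigma+5 .
\]
\end{theorem}

Let $\mu$ be a distribution on $B_\PP(a,\sigma)$. Its {\em smoothness parameter} $\alpha(\mu)$ is the supremum of the $\alpha>0$ for which there is a $K$ with $\mu(S)\le K\nu_{a,\sigma}(S)^\alpha$ for all Borel sets $S$. It is $0$ if no such $\alpha$ exists. For absolutely continuous $\mu$ this agrees with the definition in~\cite{HM}, by \cite[Proposition~2.2]{CHL}. If $\alpha(\mu)>0$, then $\mu$ is called {\em uniformly absolutely continuous}. The basic adversarial distribution has density proportional to $d_\PP(x,a)^{-\beta}$ with $0\le\beta<n$, and its smoothness parameter is $1-\beta/n$ \cite[Lemma~3.2]{CHL}.

The {\em entropy} of $\mu$ relative to a distribution $\lambda$ on $\PP^n$ is $D(\mu\|\lambda)=\int\ln(d\mu/d\lambda)\,d\mu$, or $\infty$ if $\mu$ has no density with respect to $\lambda$. The Donsker--Varadhan formula \cite[Lemma~1.4.3]{DE} states that
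\begin{equation}\label{eq:DV}
 D(\mu\|\lambda)=\sup_u\big(\E_\mu[u]-\ln\E_\lambda[e^u]\big),
\end{equation}
where $u$ may range either over continuous functions or over bounded Borel functions.

\subsection{Complex zero sets}

Let $B(z,r)$ be the closed Euclidean ball in $\CC^n$, and let $B_\R(x,r)=B(x,r)\cap\R^n$. We write $U_\delta$ for the uniform distribution on $B_\R(0,\delta)$. For $Z\subset\CC^n$ put
\[
 T(Z,\e):=\{x\in\R^n:\dist(x,Z)\le\e\}.
\]

Let $P$ be a nonzero complex polynomial with zero set $Z(P)\subset\CC^n$. The measure $s_P=\frac1{2\pi}\Delta\ln|P|$ is the $(2n-2)$-dimensional area on $Z(P)$, counted with multiplicity. The ratio
\[
 \Theta_P(z,r):=r^{2-2n}s_P(B(z,r))
\]
measures the number of sheets of $Z(P)$ near $z$ at scale $r$. We recall some standard facts from \cite[Chapters~I and III]{Dem}. First,
\begin{equation}\label{eq:lelong}
 \Theta_P(z,r)\le C\deg P,\qquad\text{and}\qquad \Theta_P(z,r)\ge c\ \text{ if }P(z)=0 .
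\end{equation}
Next, let $m(u;z,r)$ be the mean of $u$ over the sphere $\partial B(z,r)$. It is nondecreasing in $r$ when $u$ is subharmonic, and Jensen's formula reads
\begin{equation}\label{eq:jensen}
 m(\ln|P|;z,r_2)-m(\ln|P|;z,r_1)=c\int_{r_1}^{r_2}\Theta_P(z,r)\,\frac{dr}r .
\end{equation}
Finally, $dd^c\ln|P|\wedge(dd^c|z|^2)^{n-1}=c\,s_P$, and the Chern--Levine--Nirenberg inequality gives, for smooth plurisubharmonic $v$ on $\CC^n$,
\begin{equation}\label{eq:CLN}
 \int_{B(0,2)}dd^c\ln|P|\wedge(dd^cv)^{n-1}\le C\,\max_{B(0,4)}|v|^{n-1}\;s_P(B(0,4)).
\end{equation}

\begin{lemma}\label{le:smooth}
Let $x\in\R^n$, $\e,\delta>0$ and $r=4\max\{\e,\delta\}$. Then
\[
 \frac1\e\int\Theta_P(x+w,\e)\,U_\delta(dw)\le\frac Cr\,\Theta_P(x,r).
\]
\end{lemma}

\begin{proof}
If $\e\ge\delta$, use $B(x+w,\e)\subset B(x,r)$. Otherwise translate and rescale so that $x=0$, $\delta=1$ and $r=4$. Let $S=\{z\in B(0,2):|\operatorname{Im}z|\le\e\}$. The probability $U_1\{w:|w-z|\le\e\}$ is at most $\e^n$, and it vanishes for $z\notin S$. By Fubini's theorem the left side is at most $\e^{1-n}s_P(S)$.

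The function $v(z)=(|\operatorname{Im}z|^2+\e^2)^{1/2}$ is smooth, convex and at most $5$ on $B(0,4)$. Its Hessian in the variables $\operatorname{Im}z$ is at least $\e^2/v^3$ times the identity. Hence $dd^cv\ge(c/\e)\,dd^c|z|^2$ on $S$, and \eqref{eq:CLN} gives $\e^{1-n}s_P(S)\le Cs_P(B(0,4))$.
\end{proof}

\section{Lower bounds for arbitrary distributions}\label{se:lower}

The obstructions in this section come from interpolation.

\begin{lemma}\label{le:interp}
Any set of fewer than $\binom{n+d}n$ points of $\PP^n$ lies in a hypersurface of degree $d$. If $S$ is a union of $N\ge1$ closed balls of radius $\e$, there are $d\le nN^{1/n}$ and $\Ccal\in\Cl_d$ with $\Ccal\ge1/\e$ on $S$.
\end{lemma}

\begin{proof}
The first claim is a dimension count. For the second, let $\Sigma$ be the set of centres and $d=\lfloor nN^{1/n}\rfloor$. Then $\binom{n+d}n\ge(d+1)^n/n!>N$.
\end{proof}

\begin{theorem}\label{thm:dim}
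Let $\mu$ be a distribution on $\PP^n$, and let $p\ge1$ and $K<\infty$.
\begin{enumerate}
\item[(i)] If $\mu\{\Ccal\ge t\}\le Kd^p/t$ for all $d$, all $\Ccal\in\Cl_d$ and all $t>0$, then $\mu$ vanishes on Borel sets of Hausdorff dimension less than $\max\{1,n/p\}$.
\item[(ii)] If $\E_\mu[\ln\Ccal]\le p\ln d+K$ for all $d$ and all $\Ccal\in\Cl_d$, then the support of $\mu$ has lower box dimension at least $n/p$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{le:interp}, a union of $N$ balls of radius $\e$ has measure at most $Kn^pN^{p/n}\e$. The case $N=1$ deals with sets of dimension less than $1$. Suppose that $\dim_HS<s<n/p$. For every $k_1$ we can cover $S$ by balls of radii $2^{-k}$, $k\ge k_1$, using at most $2^{ks}$ balls of radius $2^{-k}$. Then $\mu(S)\le Kn^p\sum_{k\ge k_1}2^{-k(1-sp/n)}$, which tends to $0$ as $k_1\to\infty$.

(ii) If $N$ balls of radius $\e$ cover the support, Lemma~\ref{le:interp} gives $\ln(1/\e)\le p\ln(nN^{1/n})+K$.
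\end{proof}

For $p=1$ more can be said. The main theorem of~\cite{CHL} is an upper bound, for adversarial $\mu$, on
\[
 X(\mu):=\sup_{d\ge1}\ \sup_{\Ccal\in\Cl_d}\big(\E_\mu[\ln\Ccal]-\ln d\big).
\]
The lower bound below uses the relation between entropy and nearest-neighbour distances, familiar from~\cite{KL}.

\begin{theorem}\label{thm:entropy}
Let $\mu$ be a distribution on $B_\PP(a,\sigma)$, and let $D=D(\mu\|\nu_{a,\sigma})$. Then
\[
 \ln\frac1{n\sigma}+\frac Dn\ \le\ X(\mu)\ \le\ \ln\frac{13n}\sigma+D+\ln(D+2)+2 .
\]
In particular, $X(\mu)<\infty$ if and only if $D<\infty$. The coefficients $1/n$ and $1$ of $D$ are both optimal.
\end{theorem}

\begin{proof}
For the upper bound let $D<\infty$ and $Y=\sigma\Ccal/(13nd)$. Theorem~\ref{thm:BCL} gives $\E_{\nu_{a,\sigma}}[Y^\theta]\le1/(1-\theta)$ for $0<\theta<1$. Applying \eqref{eq:DV} to truncations of $\theta\ln Y$, we get $\theta\,\E_\mu[\ln Y]\le D-\ln(1-\theta)$. Now take $\theta=(D+1)/(D+2)$ and use $\ln(D+2)\le D+1$.

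For the lower bound let $g>0$ be continuous on $\PP^n$ with $\int g\,d\nu=1$. Let $\Sigma$ consist of $N=\binom{n+d}n-1$ independent points with distribution $g\nu$, so that $\Ccal\in\Cl_d$. Fix $x$, put $\rho=d_\PP(x,\Sigma)$, and let $g_N(x)$ be the infimum of $g$ on $B_\PP(x,\rho)$. The $g\nu$-measure of this ball is the minimum of $N$ independent uniform variables on $[0,1]$, so its mean is $1/(N+1)\le n!/d^n$. By \eqref{eq:In} this measure is at least $g_N(x)\rho^n/(nI_n(1))$. Jensen's inequality yields
\[
 n\,\E_\Sigma[\ln\Ccal(x)-\ln d]\ge\E_\Sigma[\ln g_N(x)]-\ln(n!\,nI_n(1)).
\]
Integrate against $\mu$ and let $d\to\infty$. For each $x$ we have $\rho\to0$ in probability, so bounded convergence gives $nX(\mu)\ge\E_\mu[\ln g]-\ln(n!\,nI_n(1))$. By \eqref{eq:DV}, the supremum of $\E_\mu[\ln g]$ over $g$ is $D(\mu\|\nu)=D+\ln(I_n(1)/I_n(\sigma))$. The bound follows from $n!\,nI_n(\sigma)\le(n\sigma)^n$.

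For optimality, fix $n$ and $\sigma$ and let $r\to0$. If $\mu=\nu_{a,r}$, then $D=n\ln(1/r)+O(1)$, while $X(\mu)\le\ln(1/r)+O(1)$ by \eqref{eq:intro}. If $\mu$ is $\nu_{a,\sigma}$ conditioned on the $r$-neighbourhood of a hyperplane through $a$, then $D=\ln(1/r)+O(1)$ and $X(\mu)\ge\ln(1/r)$.
\end{proof}

Let $\gamma(\mu)$ be the supremum of the $\gamma\ge0$ for which there is a $K$ with
\begin{equation}\label{eq:gamma}
 \mu\{\Ccal\ge t\}\le K(d/t)^\gamma\qquad\text{for all }d\ge1,\ \Ccal\in\Cl_d,\ t>0 .
\end{equation}
The first inequality in the next theorem is the boosting principle of~\cite{HM}. The second is a converse to it.

\begin{theorem}\label{thm:converse}
Every distribution $\mu$ on $B_\PP(a,\sigma)$ satisfies
\[
 \alpha(\mu)\le\gamma(\mu)\le\min\{1,n\,\alpha(\mu)\},
\]
and every pair with $0\le\alpha\le\gamma\le\min\{1,n\alpha\}$ occurs.
\end{theorem}

\begin{proof}
The first inequality is immediate from Theorem~\ref{thm:BCL}. A uniformly random hyperplane passes within $\e\le1$ of a given point with probability at least $c\e$. So for each $\e$ some hyperplane has an $\e$-neighbourhood of $\mu$-measure at least $c\e$, and $\gamma(\mu)\le1$.

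Suppose that \eqref{eq:gamma} holds with $\gamma>0$. Let $S$ be a nonempty compact subset of the ball, and let $S_\e$ be its $\e$-neighbourhood. By a packing argument, $S$ is covered by $N\le C\nu(S_\e)\e^{-n}$ balls of radius $\e$. Lemma~\ref{le:interp} gives $\mu(S)\le K(nN^{1/n}\e)^\gamma\le K'\nu(S_\e)^{\gamma/n}$, with $K'$ independent of $S$ and $\e$. Letting $\e\to0$ and using inner regularity, we obtain $\alpha(\mu)\ge\gamma/n$.

A point mass realizes the pair $(0,0)$. Given a pair with $\alpha>0$, let $\mu_1$ be the basic adversarial distribution with $\beta=n(1-\alpha)$, so that $\alpha(\mu_1)=\alpha$. Put $r_i=2^{-i}\sigma$. On the shell $r_{i+1}\le d_\PP(x,a)<r_i$ we have $\mu_1\le C2^{-in\alpha}\nu_{a,r_i}$. Hence, for $0\le\gamma'<\min\{1,n\alpha\}$,
\[
 \mu_1\{\Ccal\ge t\}\le C\sum_{i\ge0}2^{-in\alpha}\Big(\frac{13nd\,2^i}{\sigma t}\Big)^{\gamma'}=O\big((d/t)^{\gamma'}\big).
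\]
Thus $\gamma(\mu_1)=\min\{1,n\alpha\}$. Next, let $\mu_2$ have density proportional to $d_\PP(x,\Sigma_0)^{\gamma-1}$, where $\Sigma_0$ is a hyperplane through $a$. This density lies in $L^q$ whenever $q(1-\gamma)<1$, so $\alpha(\mu_2)\ge\gamma$ by H\"older's inequality. Taking $\Sigma=\Sigma_0$ shows that $\gamma(\mu_2)\le\gamma$. Both parameters of $\mu_2$ therefore equal $\gamma$. Each parameter of $(\mu_1+\mu_2)/2$ is the smaller of its values for $\mu_1$ and $\mu_2$, so this mixture realizes $(\alpha,\gamma)$.
\end{proof}

The proof shows that a radial pole has the best tail exponent among all distributions with the same smoothness parameter.

\section{Smoothed analysis for singular distributions}\label{se:main}

We now show that the bounds of Theorem~\ref{thm:dim} are attained for $1<p\le n$.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $1<p\le n$, $a\in\PP^n$ and $\sigma\in(0,1]$. There is a distribution $\mu$ whose support is a compact subset of $B_\PP(a,\sigma)$ of Hausdorff and box dimension $n/p$, such that for all $d\ge1$, $\Ccal\in\Cl_d$ and $t>0$,
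\[
 \mu\{\Ccal\ge t\}\le\frac{30\,nd^{\,p}}{\sigma t}
 \qquad\text{and}\qquad
 \E_\mu[\ln\Ccal]\le\ln n+p\ln d+\ln\frac1\sigma+5 .
\]
\end{theorem}

Together with Theorems~\ref{thm:BCL} and~\ref{thm:dim}, this shows that for every $p\ge1$ the least dimension of a support compatible with a tail bound $O(d^p/t)$ is $\max\{1,n/p\}$. Taking $p=2$, we also see that the expectation bound of Theorem~\ref{thm:BCL} holds, with its constants unchanged, for a distribution on a set of box dimension $n/2$. It holds for no distribution on a set of smaller box dimension.

We first construct the distribution in $\R^n$. For a distribution $\lambda$ on $\R^n$ define
\[
 A_d(\lambda):=\sup_{Z,\,\e>0}\frac{\lambda(T(Z,\e))}{\e},\qquad
 W_d(\lambda):=\sup_{P,\,\e>0}\frac1{\e\deg P}\int\Theta_P(x,\e)\,\lambda(dx).
\]
Here $Z\subset\R^n$ ranges over the real zero sets of nonzero real polynomials of degree at most $d$, and $P$ ranges over the complex polynomials with $1\le\deg P\le d$. Our aim is to bound $A_d$. The auxiliary quantity $W_d$ also counts complex zeros and multiplicities.

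By \eqref{eq:lelong} we have $\Theta_P(x,2\e)\ge c$ on $T(Z(P),\e)$. Therefore
\begin{equation}\label{eq:AW}
 \lambda(T(Z(P),\e))\le Cj\e\,W_j(\lambda)\quad\text{if }\deg P\le j,
 \qquad\text{and}\qquad A_d(\lambda)\le Cd\,W_d(\lambda).
\end{equation}
The starting distribution $U_1$ satisfies
\begin{equation}\label{eq:start}
 W_d(U_1)\le C,\qquad A_d(U_1)\le13nd .
\end{equation}
The first bound follows from Lemma~\ref{le:smooth} and \eqref{eq:lelong}. For the second, note that $x\mapsto[1:\tau x]$ is $\tau$-Lipschitz and maps the open unit ball onto a projective ball of radius $\tau/\sqrt{1+\tau^2}$. The uniform distribution on the latter pulls back to a density proportional to $(1+\tau^2|x|^2)^{-(n+1)/2}$. Apply Theorem~\ref{thm:BCL} to the image of $Z$, with $t=1/(\tau\e)$, and let $\tau\to0$.

The construction repeats the following step. Let $\lambda$ be a distribution on $B_\R(0,2)$, let $0<\delta\le1/3$, and let $M$ be an integer with $2\le M\le\delta^{-n}$. Draw $M$ independent points from $\lambda$ and let $\hat\lambda$ be their empirical distribution. Put
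\[
 \lambda':=\hat\lambda*U_\delta,\qquad L:=\ln(1/\delta).
\]
Thus $\lambda'$ is supported on $M$ balls of radius $\delta$. Two lemmas describe the effect of this step, and their proofs are deferred to Section~\ref{se:proofs}. The first loses almost nothing, but is useful only for small $d$. The second loses a logarithmic factor, but has the right dependence on $d$.

\begin{lemma}\label{le:small}
There is a constant $b=b(n)\ge1$ such that, with probability at least $2/3$, for all $d\ge1$ and $\eta\in(0,1]$,
\[
 A_d(\lambda')\le(1+\eta)A_d(\lambda)+\frac{(2d)^bL}{\eta M\delta}.
\]
\end{lemma}

\begin{lemma}\label{le:large}
With probability at least $2/3$, for all $d\ge1$,
\[
 W_d(\lambda')\le CL^2\Big(W_d(\lambda)+\frac{\min\{d,M^{1/n}\}^{n-1}}{M\delta}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
 \delta_k=e^{-k^6},\qquad M_k=\big\lceil\delta_k^{-n/p}e^{k^3}\big\rceil .
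\]
Let $k_0=k_0(n,p)\ge100$ be so large that $M_k\le\delta_k^{-n}$ and $k^8e^{-k^3/2}\le k^{-2}$ for $k>k_0$. This is possible because $p>1$. One more condition on $k_0$ is imposed below.

Set $\lambda_{k_0}=U_1$. For $k>k_0$, obtain $\lambda_k$ from $\lambda_{k-1}$ by the step above with parameters $\delta_k$ and $M_k$. We choose a sample that lies in the support of $\lambda_{k-1}$ and satisfies the conclusions of both lemmas. Since $\sum_{i\ge k}\delta_i\le2\delta_k$, all these distributions are supported in $B_\R(0,1.01)$.

Let $\lambda_\infty$ be a weak limit point of the sequence. For each $k>k_0$ its support is covered by $M_k$ balls of radius $2\delta_k$. Since $\ln M_{k+1}/\ln(1/\delta_k)\to n/p$, the support has upper box dimension at most $n/p$.

\smallskip
{\em Coarse scales.} Fix $d$, and put $\kappa(d)=\lceil(2b\ln(2d))^{1/3}\rceil$ and $k_1=\max\{k_0,\kappa(d)\}$. We claim that
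\begin{equation}\label{eq:claim}
 A_d(\lambda_{k_1})\le13nd^p .
\end{equation}
If $\kappa(d)\le k_0$, this follows from \eqref{eq:start}. It therefore suffices to prove \eqref{eq:claim} when $k_1=\kappa(d)$ and $d\ge d_0$, for some $d_0=d_0(n,p)\ge3$ independent of $k_0$. We then require $k_0\ge\kappa(d_0)$.

Let $e_k=\min\{d,M_k^{1/n}\}^{n-1}/(M_k\delta_k)$. Since $1<p\le n$, the numerator is at most $d^{p-1}M_k^{1-p/n}$. It is also at most $M_k$. Hence
\[
 e_k\le d^{p-1}e^{-k^3/n}\qquad\text{and}\qquad e_k\le e^{k^6}.
\]
Use the second bound if $k^6\le\frac{p-1}2\ln d$, and the first otherwise. For $d\ge3$ and all $k$ this gives
\[
 \max\{1,e_k\}\le F:=d^{p-1}e^{-c_0\sqrt{\ln d}},\qquad
 c_0:=\min\Big\{\frac{p-1}2,\ \frac1n\sqrt{\frac{p-1}2}\Big\}.
\]
By Lemma~\ref{le:large}, $W_d(\lambda_k)+F\le Ck^{12}(W_d(\lambda_{k-1})+F)$. With \eqref{eq:start} this yields $W_d(\lambda_k)\le Fe^{Ck\ln k}$. For $k_1=\kappa(d)$, \eqref{eq:AW} now gives
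\[
 A_d(\lambda_{k_1})\le Cd^p\exp\big(C\kappa(d)\ln\kappa(d)-c_0\sqrt{\ln d}\,\big).
\]
As $\kappa(d)=O((\ln d)^{1/3})$, the right side is at most $d^p$ once $d\ge d_0(n,p)$. This proves \eqref{eq:claim}.

\smallskip
{\em Fine scales.} For $k>k_1$ we have $(2d)^b\le e^{k^3/2}$. Also $M_k\delta_k\ge e^{k^3}$, because $p\le n$. With $\eta=k^{-2}$, the error term in Lemma~\ref{le:small} is at most $k^8e^{-k^3/2}\le k^{-2}$. Thus
\[
 1+A_d(\lambda_k)\le(1+k^{-2})\big(1+A_d(\lambda_{k-1})\big),
\]
and so $A_d(\lambda_k)\le e^{1/k_0}(13nd^p+1)\le14nd^p$ for all $k\ge k_1$. The measure of an open set is lower semicontinuous under weak convergence. Applying this to open neighbourhoods of $Z$ of radius slightly larger than $\e$, we obtain
\begin{equation}\label{eq:affine}
 A_d(\lambda_\infty)\le14nd^p\qquad\text{for all }d\ge1 .
\end{equation}

\smallskip
{\em Passage to $\PP^n$.} Choose orthonormal coordinates with $a=[1:0]$, and let $\mu$ be the image of $\lambda_\infty$ under $x\mapsto[1:\sigma x/1.01]$. Its support consists of points $[1:y]$ with $|y|\le\sigma$, and these lie in $B_\PP(a,\sigma)$.

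The tail bound is trivial for $t<60$, so let $t\ge60$. If $\Ccal([1:y])\ge t$, the hypersurface containing $\Sigma$ has a point within distance $1/t$ of $[1:y]$. That point makes an angle of at most $\vartheta=\pi/4+\arcsin(1/60)$ with $a$. It therefore has the form $[1:y']$, and
\[
 |y-y'|\le|(1,y)\wedge(1,y')|\le\frac{|(1,y)|\,|(1,y')|}t\le\frac{\sqrt2}{t\cos\vartheta}\le\frac{2.04}t .
\]
By \eqref{eq:affine}, $\mu\{\Ccal\ge t\}\le14\cdot1.01\cdot2.04\,nd^p/(\sigma t)\le30nd^p/(\sigma t)$. Integrating the tail gives $\E_\mu[\ln\Ccal]\le\ln(30nd^p/\sigma)+1$, and $\ln30+1<5$.

Finally, the support of $\mu$ has upper box dimension at most $n/p$. Its Hausdorff dimension is at least $n/p$ by Theorem~\ref{thm:dim}(i).
\end{proof}

\subsection{Proofs of Lemmas \ref{le:small} and \ref{le:large}}\label{se:proofs}

The proof of Lemma~\ref{le:small} uses two results on uniform convergence.

The first is due to Goldberg and Jerrum \cite[Section~2]{GJ}. Suppose that membership in a parametrized family of subsets of $\R^n$ is expressed by a first-order formula over the reals with a bounded number of quantifier alternations. If the numbers of variables and polynomials, and the degrees, are polynomially bounded in $d$, then so is the Vapnik--Chervonenkis dimension of the family.

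The second is the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem~5.1]{BBL}. Suppose that a family cuts out at most $\Pi$ subsets of any $2M$ points, and let $u=\ln(4\Pi/\tau)$. With probability at least $1-\tau$, all its members $S$ satisfy $\hat\lambda(S)-\lambda(S)\le2(\hat\lambda(S)u/M)^{1/2}$. This implies
\begin{equation}\label{eq:VC}
 \hat\lambda(S)\le(1+\eta)\lambda(S)+\frac{4u}{\eta M}\qquad\text{for all }\eta\in(0,1].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{le:small}]
The estimate has to be uniform as $\e\to0$, so we first express the measure of a tube through intersection numbers. Let $Z\ne\emptyset$ be the real zero set of a nonzero real polynomial of degree at most $d$. For $r>0$, the set $Z_r=\{x\in\R^n:\dist(x,Z)=r\}$ is semialgebraic of dimension at most $n-1$. The set $Z$ has measure zero, and the gradient of $\dist(\cdot,Z)$ has norm $1$ almost everywhere. The coarea formula and Crofton's formula \cite[3.2.11, 3.2.26]{Federer} therefore give, for every $x\in\R^n$,
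\begin{equation}\label{eq:crofton}
 \frac1\e\,U_\delta\big(T(Z,\e)-x\big)
 =\frac c{\e\delta^n}\int_0^\e\mathcal H^{n-1}\big(Z_r\cap B_\R(x,\delta)\big)\,dr
 =\frac{c'}\delta\,\E_{r,\Gamma}\big[\#\big(Z_r\cap(x+\Gamma)\big)\big].
\end{equation}
Here $c'$ depends only on $n$, and $r$ is uniform in $(0,\e)$. The segment $\Gamma$ is the chord of $B_\R(0,\delta)$ cut out by a random line, drawn from the invariant measure on the lines meeting this ball. For each $x$ the count is finite almost surely.

The condition $z\in Z_r$ says that some point of $Z$ is at distance $r$ from $z$ and that none is closer. It involves two blocks of $n$ quantified variables, and a bounded number of polynomials of degree at most $2d$. Restrict it to a line and eliminate the quantifiers \cite[Theorem~14.16]{BPR}. The result involves at most $(2d)^C$ univariate polynomials of degree at most $(2d)^C$. So whenever the count in \eqref{eq:crofton} is finite, it is at most some number $l_d\le(2d)^C$. We may thus replace the count by $\sum_{l=1}^{l_d}\mathbf 1_{S_l}(x)$, where
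\[
 S_l=S_l(Z,r,\Gamma):=\{x\in\R^n:\ l\le\#(Z_r\cap(x+\Gamma))<\infty\}.
\]

Membership in $S_l$ says that $x+\Gamma$ contains $l$ distinct points of $Z_r$, and that every nondegenerate subsegment contains a point outside $Z_r$. Regard the coefficients of the polynomial, $r$ and the endpoints of $\Gamma$ as parameters. This formula then meets the hypotheses of Goldberg and Jerrum. By the Sauer--Shelah lemma, the family of all the $S_l$ with $l\le l_d$ has $\ln\Pi\le(2d)^C\ln(2M)$.

Apply \eqref{eq:VC} with $\tau=1/(6d^2)$. Since $M\le\delta^{-n}$, we have $u\le(2d)^CL$. With probability at least $2/3$ the conclusion holds for all $d$. On this event, sum it over $l$, average over $r$ and $\Gamma$, and multiply by $c'/\delta$. By \eqref{eq:crofton},
\[
 \frac{\lambda'(T(Z,\e))}\e\le(1+\eta)\frac{(\lambda*U_\delta)(T(Z,\e))}\e+\frac{(2d)^bL}{\eta M\delta}
\]
for a suitable $b=b(n)$. Translation preserves degrees, so $A_d(\lambda*U_\delta)\le A_d(\lambda)$. The lemma follows.
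\end{proof}

Lemma~\ref{le:large} needs two auxiliary results. The first trades multiplicity for degree. It rests on the Ohsawa--Takegoshi extension theorem, in the following form~\cite{Ohsawa}. If $\varphi$ is plurisubharmonic on $\CC^n$ and $\varphi(z_0)>-\infty$, there is an entire function $f$ with
\begin{equation}\label{eq:OT}
 f(z_0)=e^{\varphi(z_0)},\qquad
 \int_{\CC^n}|f|^2e^{-2\varphi}(1+|z-z_0|^2)^{-n-1}\,dV\le C .
\end{equation}

\begin{lemma}\label{le:bombieri}
There is a constant $C_1=C_1(n)$ with the following property. Let $P$ be a complex polynomial of degree $q$, let $1\le j\le q$ be an integer, and let $0<r\le1$. Then there is a nonzero complex polynomial $Q$ of degree at most $j$ with
\[
 \Big\{x\in B_\R(0,2):\ \Theta_P(x,r)\ge C_1\frac qj\ln\frac2r\Big\}\subset T(Z(Q),6r).
\]
\end{lemma}

\begin{proof}
Let $\varphi=(j/q)\ln|P|$, and let $\mathcal A$ be the Hilbert space of entire functions with
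\[
 \|f\|^2:=\int|f|^2e^{-2\varphi}(1+|z|^2)^{-n-1}\,dV<\infty .
\]
Since $e^{2\varphi}=O((1+|z|^2)^j)$, each $f\in\mathcal A$ is square integrable against $(1+|z|^2)^{-j-n-1}$. The homogeneous parts of $f$ are orthogonal on spheres about $0$, so $f$ is a polynomial of degree at most $j$. By \eqref{eq:OT}, $\mathcal A\ne\{0\}$. Choose an orthonormal basis $(f_i)$ and put
\[
 \psi(z):=\frac12\ln\sum_i|f_i(z)|^2=\max_{\|f\|=1}\ln|f(z)| .
\]

We compare $\psi$ with $\varphi$ as in~\cite{Dem92}. Write $\ell=\ln(2/r)$, and let $\varphi_r(z)$ be the mean of $\varphi$ over the ball $B(z,r)$. Then
\begin{equation}\label{eq:sandwich}
 \varphi-C\le\psi\le\varphi_r+C\ell\qquad\text{on }B(0,7).
\end{equation}
The left inequality follows from \eqref{eq:OT}. For the right one let $\|f\|=1$ and $|z|\le7$. By subharmonicity, $\ln|f(z)|-\varphi_r(z)$ is at most the mean of $\frac12\ln(|f|^2e^{-2\varphi})$ over $B(z,r)$. By concavity of the logarithm, this mean is at most $\frac12\ln(Cr^{-2n})$.

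Let $G\subset B_\R(0,2)$ be an $r$-net of this ball with $|G|\le(5/r)^n$, and let $y\in G$. The number $m(\varphi_r;y,3r)$ is the integral of $\varphi$ against a rotation-invariant distribution on $B(y,4r)$. Hence it is at most $m(\varphi;y,4r)$. If $|x-y|\le r$, then $B(x,r)\subset B(y,4r)$, and \eqref{eq:sandwich} and \eqref{eq:jensen} give
\begin{equation}\label{eq:gap}
\begin{split}
 m(\psi;y,5r)-m(\psi;y,3r)&\ge m(\varphi;y,5r)-m(\varphi;y,4r)-C\ell\\
 &\ge c\,\frac jq\,\Theta_P(x,r)-C\ell .
\end{split}
\end{equation}

It remains to replace $\psi$ by the logarithm of a single polynomial. Let $Q=\sum g_if_i$, with independent standard complex Gaussians $g_i$. Wherever $\psi(z)$ is finite, $\xi=Q(z)e^{-\psi(z)}$ is a standard complex Gaussian, and $\E[|\xi|+|\xi|^{-1}]<3$. By Jensen's inequality,
\[
 \E\exp\big|m(\ln|Q|;y,\rho)-m(\psi;y,\rho)\big|\le3 .
\]
Sum this over $y\in G$ and $\rho\in\{3r,5r\}$. It follows that for some $Q\ne0$ all these differences are at most $\ln(6|G|)\le C\ell$ in absolute value. For this $Q$, \eqref{eq:gap} holds with $\ln|Q|$ in place of $\psi$ and a larger $C$.

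If $C_1$ is large enough, the resulting lower bound is positive for every $x$ in the stated set. Then $Q$ has a zero in $B(y,5r)\subset B(x,6r)$, since otherwise the two means of $\ln|Q|$ would be equal.
\end{proof}

The second auxiliary result counts zero sets up to a given resolution. What matters is the exponent $j^n$ in the bound.

\begin{lemma}\label{le:net}
Let $j\ge1$ and $0<\delta\le1/3$. There is a set $\mathcal N_j$ of at most $\exp(Cj^n\ln(j/\delta))$ nonzero complex polynomials of degree at most $j$ with the following property. For each nonzero $Q$ of degree at most $j$ there is a $Q'\in\mathcal N_j$ such that every point of $Z(Q)\cap B(0,8)$ is within $\delta$ of $Z(Q')$.
\end{lemma}

\begin{proof}
Put $\rho=\delta/(4j)$ and $h=\rho/(20j)$. Let $G$ be an $h$-net of $B(0,9)$ with $|G|\le(19/h)^{2n}$. Call two nonzero polynomials of degree at most $j$ equivalent if they satisfy $|Q(z)|>2|Q(z')|$ for the same pairs $(z,z')\in G^2$. The class of $Q$ is determined by the signs of $|G|^2$ quadratic forms in its $v=2\binom{n+j}n\le Cj^n$ real coordinates. By Warren's bound~\cite{Warren}, in the version that allows zero signs~\cite{PR}, there are at most $(C|G|^2)^v$ classes. Let $\mathcal N_j$ contain one member of each.

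Let $Q'$ be equivalent to $Q$, and let $Q(z_0)=0$ with $|z_0|\le8$. Normalize $Q$ so that $\max_{B(z_0,\rho)}|Q|=1$. Bernstein's growth estimate on complex lines through $z_0$ gives $|Q|\le(1+1/j)^j\le e$ on $B(z_0,\rho+\rho/j)$. By Cauchy's estimate, $|\nabla Q|\le2ej/\rho$ on $B(z_0,\rho+\rho/(2j))$. In this ball, a displacement of length $h$ changes $Q$ by at most $e/10<0.28$.

Choose $z'\in G$ within $h$ of $z_0$, and $z\in G$ within $h$ of a point of $B(z_0,\rho)$ where $|Q|=1$. Then $|z-z'|\le2\rho$ and $|Q(z)|>0.72>2|Q(z')|$. Hence $|Q'(z)|>2|Q'(z')|$.

Let $\omega=\dist(z',Z(Q'))$. If $\omega>0$, factoring $Q'$ on the complex line through $z$ and $z'$ gives
\[
 2<|Q'(z)/Q'(z')|\le(1+2\rho/\omega)^j\le e^{2\rho j/\omega}.
\]
So $\omega\le3\rho j$ in every case, and $\dist(z_0,Z(Q'))\le3\rho j+h\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:large}]
For a fixed Borel set $S$ we have $\E\exp(M\hat\lambda(S))\le\exp(2M\lambda(S))$. Thus $\hat\lambda(S)\le2\lambda(S)+u/M$ except with probability $e^{-u}$. Apply this to the sets $T(Z(Q'),r')$, where $Q'\in\mathcal N_j$, $1\le j\le M$, and $r'\le8$ is a positive multiple of $\delta$. Since $\ln(j/\delta)\le(n+1)L$, the choice $u=Cj^nL$ with $C$ large makes the total failure probability at most $1/3$. Assume from now on that none of these inequalities fails.

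Let $Q\ne0$ have degree at most $j\le M$, and let $\delta\le r\le1$. Choose a multiple $r'$ of $\delta$ in $[7r,8r]$. By Lemma~\ref{le:net}, $T(Z(Q),6r)\cap B_\R(0,2)\subset T(Z(Q'),r')$ for some $Q'\in\mathcal N_j$. With \eqref{eq:AW} we get
\begin{equation}\label{eq:bj}
 \hat\lambda\big(T(Z(Q),6r)\big)\le h_j:=C_2\Big(jr\,W_j(\lambda)+\frac{j^nL}M\Big),
\end{equation}
where $C_2=C_2(n)\ge1$.

By Lemma~\ref{le:smooth}, it suffices to prove the asserted bound for
\[
 \frac1{qr}\int\Theta_P(x,r)\,\hat\lambda(dx),\qquad 1\le q=\deg P\le d,\quad r\ge\delta .
\]
If $r>1$, this is at most $C$ by \eqref{eq:lelong}. That is enough, because $W_d(\lambda)\ge c$ by \eqref{eq:AW}, applied to a hyperplane through $0$ with $\e=2$.

Now let $\delta\le r\le1$, and write $\Theta(x)=\Theta_P(x,r)$ for $x\in B_\R(0,2)$. Put $J=\min\{q,\lceil M^{1/n}\rceil\}$ and $R=C_3Lq$. For a large enough $C_3=C_3(n)$, we have $\Theta\le R$ by \eqref{eq:lelong}, and Lemma~\ref{le:bombieri} and \eqref{eq:bj} give
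\[
 \hat\lambda\{\Theta\ge R/j\}\le h_j\qquad(1\le j\le J).
\]
Moreover $\hat\lambda\{\Theta>0\}\le h_J$. If $J=q$, this is \eqref{eq:bj} with $Q=P$. Otherwise $J^n\ge M$, and so $h_J\ge1$.

We integrate the pointwise inequality
\[
 \Theta\le\frac RJ\,\mathbf 1_{\{\Theta>0\}}+R\sum_{j=2}^J\Big(\frac1{j-1}-\frac1j\Big)\mathbf 1_{\{\Theta\ge R/j\}} .
\]
Using $W_j\le W_d$ and $\sum_{j\le J}j^{n-2}\le J^{n-1}$, we obtain
\[
 \int\Theta\,d\hat\lambda\le R\Big(\frac{h_J}J+\sum_{j=2}^J\frac{2h_j}{j^2}\Big)
 \le CLq\Big((1+\ln J)\,r\,W_d(\lambda)+\frac{LJ^{n-1}}M\Big).
\]
Divide by $qr$. The lemma follows from $r\ge\delta$, $1+\ln J\le CL$ and $J\le2\min\{d,M^{1/n}\}$.
\end{proof}

\end{document}
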